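# Short Proofs That Random Reshuffling Can Be Worse

Claude

*Autonomous unpublished manuscript*

## Abstract

De Sa disproved three conjectured matrix inequalities, each of which says that sampling without replacement contracts at least as much as sampling with replacement. He also showed that the first holds strictly for small step sizes. Two of his counterexamples are verified by computer, and his step-size theorem takes several pages to prove. We prove all four results by short arguments that can be checked by hand. For the second inequality we give a new counterexample made of Kaczmarz projections, which reduces to a geometric series. For the third we use five matrices where six were used before.

## 1 Introduction

When stochastic gradient descent is run on quadratic losses with a common minimizer, each update multiplies the error by a symmetric matrix. Comparing sampling orders therefore means comparing random matrix products. Given matrices $A_1,\dots,A_n$ and a *word* $f\in\{1,\dots,n\}^n$, write $A_f=A_{f(1)}\cdots A_{f(n)}$. A uniformly random word $f$ models sampling with replacement, and a uniformly random permutation $\sigma$ models *random reshuffling*. The practical success of reshuffling led to two conjectures.

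**Conjecture 1** (Recht and Ré [10]). *All real positive semidefinite matrices $A_1,\dots,A_n$ satisfy*

$$\|\mathbf E_\sigma A_\sigma\|\le\Big\|\frac1n\sum_{i=1}^nA_i\Big\|^n,\tag{1}$$

$$\|\mathbf E_\sigma A_\sigma^TA_\sigma\|\le\|\mathbf E_fA_f^TA_f\|.\tag{2}$$

**Conjecture 2** (Duchi [3]). *All such matrices satisfy*

$$\mathbf E_\sigma\|A_\sigma\|\le\mathbf E_f\|A_f\|.\tag{3}$$

The main result of De Sa [2] is that (1), (2) and (3) are all false, with explicit counterexamples at $n=5$, $10$ and $6$ respectively. His Theorem 1 complements this by showing that (1) holds, with a quadratic gap, for small step sizes. We reprove both results without weakening either.

- Section 2 refutes the three inequalities. For (1) we need a three-term sum. For (2), a geometric series replaces machine multiplication of ten $10\times10$ matrices over $\mathbb Q(\sqrt2)$. For (3), a list of eleven patterns replaces machine evaluation of $6^6$ words.
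- Section 3 proves the step-size theorem from one second-order expansion, with no auxiliary lemmas and a weaker smoothness assumption.
- Appendix A recovers two details of [2] that the disproofs do not need: a counterexample to (2) with only ten matrices (eight suffice), and the full formula for the reshuffled product.

### 1.1 Notation

Norms are Euclidean for vectors and spectral for matrices. We write $A\preceq B$ when $B-A$ is positive semidefinite, $e_i$ for the standard basis vectors, $\mathbf 1$ for the all-ones vector, and $\oplus$ for the block diagonal sum. As in [2], set

$$\mathsf{rr}_k(A_1,\dots,A_n)=\mathbf E_\sigma\,A_{\sigma(1)}\cdots A_{\sigma(k)},$$

so that $\mathsf{rr}_1$ is the arithmetic mean. If the $A_i$ are symmetric then so is $\mathsf{rr}_k$, since transposition only reverses the random order.

### 1.2 Related Work

Lai and Lim [5] refuted (1) by semidefinite programming, in parallel with [2]. Our matrices for (1) are De Sa's, and there we only shorten the verification. X. Liu [7] likewise tests a rescaled version of these matrices on a single vector.

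Albar, Junge and Zhao [1] used free probability to refute an operator-order version of (2) for general operators. Our example for (2) uses equiangular hyperplanes. Their Gram matrix is the hard instance for cyclic coordinate descent studied by Sun and Ye [12] and Lee and Wright [6], and our with-replacement estimate is the standard one of Strohmer and Vershynin [11]. We know of no earlier use of this instance to refute (2).

Israel, Krahmer and Ward [4] proved (3) for three factors. Our example for (3) keeps De Sa's direct sum of planar projections over all relabelings, but changes the angles. It also uses Z. Liu's observation [8] that cycles and branches in a word prevent any relabeling from making all its moves short. Liu obtains exponentially large violations for large $n$, but his family satisfies (3) at $n=6$. Our change is to take nearly parallel vectors, so that one crude estimate works already at $n=5$. To our knowledge this is the smallest counterexample known.

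Peng [9] and X. Liu [7] proved (1) for well-conditioned matrices, as conjectured by Yun, Sra and Jadbabaie [13]. The normalization and expansion in Section 3 appear in Peng's proof. We observe that De Sa's hypothesis makes the quadratic term definite, which gives the strict gap and makes Peng's estimates of the higher-order terms unnecessary.

None of these papers' results is assumed below.

## 2 Constructing the Counterexamples

In each example, the quantity we track takes the same value for every permutation. We therefore never have to average over orders.

### 2.1 The First Inequality

In $\mathbb R^n$, let $u=\mathbf 1/\sqrt n$ and $y_i=\sqrt{n/(n-1)}\,(e_i-\mathbf 1/n)$. The $y_i$ are unit vectors orthogonal to $u$, they sum to zero, and $y_i^Ty_j=-1/(n-1)$ for $i\ne j$. Define

$$A_i=I+X_i,\qquad X_i=uy_i^T+y_iu^T.$$

Since $\|X_i\|=1$ and $\sum_iX_i=0$, the $A_i$ are positive semidefinite with mean $I$.

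**Statement 1.** *For $n=5$, these matrices violate (1).*

*Proof.* For $i\neq j$ we have $X_ju=y_j$ and $X_iy_j=-u/4$. So if $W$ is a product of $m$ distinct $X_i$, then $u^TWu$ is $(-1/4)^{m/2}$ for even $m$ and $0$ for odd $m$. Expanding $A_\sigma$ gives, for every $\sigma$,

$$u^TA_\sigma u=1-\binom52\frac14+\binom54\frac1{16}=-\frac{19}{16}.$$

The left side of (1) is thus at least $19/16$, and the right side is $1$. $\square$

### 2.2 The Second Inequality

Take $n=100$. In $\mathbb R^{n+1}$, with basis $e_0,\dots,e_n$, define the orthogonal projections

$$B_i=I-v_iv_i^T,\qquad v_i=\frac{3e_i-e_0}{\sqrt{10}}\qquad(1\le i\le n).$$

Every $v_i$ is orthogonal to $z=(3,1,\dots,1)$. Hence every $B_i$ fixes $z$ and preserves the $n$-dimensional space $H=z^\perp$.

**Statement 2.** *The restrictions of the $B_i$ to $H$ violate (2).*

*Proof.* The two sides of (2) are the maxima of $\mathbf E_\sigma\|B_\sigma x\|^2$ and $\mathbf E_f\|B_fx\|^2$ over unit vectors $x\in H$.

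*With replacement.* The eigenvalues of $\sum_iv_iv_i^T$ on $H$ are those of the Gram matrix $0.9I+0.1\,\mathbf 1\mathbf 1^T$, so they are at least $0.9$. For $x\in H$ this gives

$$\frac1n\sum_i\|B_ix\|^2=\|x\|^2-\frac1n\sum_i(v_i^Tx)^2\le\Big(1-\frac{0.9}{n}\Big)\|x\|^2.$$

Iterating $n$ times, the right side of (2) is at most $\exp(-0.9)<0.41$.

*Without replacement.* Start from $e_0$. The matrix $B_i$ changes only coordinates $0$ and $i$, and on its first use it sends their values $(s,0)$ to $(0.9s,\,0.3s)$. So for every $\sigma$,

$$\|B_\sigma e_0\|^2=0.81^n+0.09\sum_{t=0}^{n-1}0.81^t=\frac9{19}+\frac{10}{19}\,0.81^n>\frac9{19}.$$

The component of $e_0$ along $z$ never changes, and its squared length is $9/109$. The component $x$ of $e_0$ in $H$ therefore satisfies

$$\frac{\|B_\sigma x\|^2}{\|x\|^2}>\frac{9/19-9/109}{1-9/109}=\frac{81}{190}>0.42.$$

So the left side of (2) exceeds $0.42$. $\square$

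The $B_i$ are steps of the Kaczmarz method, one of the algorithms that motivated Conjecture 1. From this starting point, one epoch in *any* order leaves a larger squared error than $n$ independent steps leave on average.

### 2.3 The Third Inequality

Let $g=100/101$ and $\theta=\arccos g<\pi/10$. Put $p_j=(\cos j\theta,\sin j\theta)^T$ and define the orthogonal projections

$$C_i=\bigoplus_\pi p_{\pi(i)}p_{\pi(i)}^T\qquad(1\le i\le n),$$

where $\pi$ runs over the permutations of $\{1,\dots,n\}$.

**Statement 3.** *For $n=5$ and for $n=6$, these matrices violate (3).*

*Proof.* The norm of a block diagonal matrix is the largest norm of a block, so

$$w(f):=\frac{\|C_f\|}{g^{n-1}}=\max_\pi\prod_{t=1}^{n-1}\frac{\cos(d_t\theta)}g,\qquad d_t=|\pi(f(t+1))-\pi(f(t))|.$$

All the angles $d_t\theta$ lie in $[0,\pi/2)$. A factor equals $1.01$ if $d_t=0$ and equals $1$ if $d_t=1$. If $d_t\ge2$, it is at most $\cos(2\theta)/g=2g-1/g<1-0.0298$.

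For a permutation, no $d_t$ is zero and $\pi=\sigma^{-1}$ makes every $d_t$ equal to $1$. So $w(\sigma)=1$, and it remains to show that $\mathbf E_fw(f)<1$.

Let $h(f)$ count the $t$ with $f(t+1)=f(t)$. Call $f$ *obstructed* if every $\pi$ has some $d_t\ge2$. Since $1.01^{h(f)}\ge1$, the bounds on the factors give

$$w(f)\le1.01^{h(f)}-0.0298\cdot\mathbb 1[f\text{ is obstructed}].\tag{4}$$

Whatever came before, each letter repeats its predecessor with probability $1/n$. Hence

$$\mathbf E_f\,1.01^{h(f)}=(1+0.01/n)^{n-1}\le\exp(1/120)<1.0084.$$

Now join two distinct letters whenever they occur consecutively in $f$. If this graph has a cycle or a vertex with three neighbors, it does not embed in the path $1,2,\dots,n$, and so $f$ is obstructed. This happens whenever the first five letters follow one of the patterns

$$aabca,\quad abbca,\quad abcca,\quad abcaa,\quad abcab,\quad abcac,\quad babca,$$
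$$abcad,\quad dabca,\quad abcda,\quad bacad,$$

with $a,b,c,d$ distinct. In the last pattern $a$ has three neighbors, and each of the others contains a cycle. The patterns are mutually exclusive, so their total probability is

$$\frac{n(n-1)(n-2)\,\big(7+4(n-3)\big)}{n^5}.$$

This is $900/3125=0.288$ for $n=5$ and $2280/7776>0.288$ for $n=6$. Averaging (4) gives

$$\mathbf E_fw(f)<1.0084-0.0298\cdot0.288<1.\qquad\square$$

## 3 Accounting for Step Size

With step size $\alpha$, the update matrices approach $I$ as $\alpha\to0$. The following is Theorem 1 of [2], except that we assume one derivative at $0$ in place of two continuous derivatives.

**Theorem 1** (Strict Inequality for Small Steps). *For $\alpha\ge0$, let $A_1(\alpha),\dots,A_n(\alpha)$ be real symmetric $d\times d$ matrices, differentiable at $0$, with $A_i(0)=I$. Suppose the derivatives $D_i=A_i'(0)$ have no common eigenvalue/eigenvector pair. Then for each $2\le k\le n$ there are $C>0$ and $\alpha_{\max}>0$ such that, whenever $0<\alpha\le\alpha_{\max}$,*

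$$\|\mathsf{rr}_k(A_1(\alpha),\dots,A_n(\alpha))\|<\|\mathsf{rr}_1(A_1(\alpha),\dots,A_n(\alpha))\|^k-C\alpha^2.$$

*Proof.* Let $\mu=\|\mathsf{rr}_1\|$, and let $\nu$ be the largest eigenvalue of $\bar D=\frac1n\sum_iD_i$. Since $\mathsf{rr}_1=I+\alpha\bar D+o(\alpha)$, we have $\mu=1+\alpha\nu+o(\alpha)$. Set

$$Z_i=I-A_i(\alpha)/\mu=\alpha(\nu I-D_i)+o(\alpha),\qquad S=\sum_iZ_i=n(I-\mathsf{rr}_1/\mu)\succeq0.$$

Expand the product of the factors $I-Z_{\sigma(t)}$ and average. With $c=\binom k2/(n(n-1))>0$,

$$\mu^{-k}\,\mathsf{rr}_k=I-\Big(\frac knS-cS^2\Big)-c\sum_iZ_i^2+O(\alpha^3).$$

The bracket is positive semidefinite for small $\alpha$, because $S\succeq0$ and $S\to0$. Also

$$\sum_iZ_i^2=\alpha^2V+o(\alpha^2),\qquad V=\sum_i(\nu I-D_i)^2.$$

A nonzero $x$ with $x^TVx=0$ would satisfy $D_ix=\nu x$ for every $i$, which the hypothesis excludes. So $V\succeq\delta I$ for some $\delta>0$, and

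$$\mu^{-k}\,\mathsf{rr}_k\preceq\big(1-c\delta\alpha^2+o(\alpha^2)\big)I.$$

The matrix $\mathsf{rr}_k$ is symmetric and tends to $I$, so for small $\alpha$ its norm is its largest eigenvalue. As $\mu\to1$, we get $\|\mathsf{rr}_k\|\le\mu^k-c\delta\alpha^2+o(\alpha^2)$. Take $C=c\delta/2$. $\square$

## 4 Conclusion

The failure of all three inequalities, and the recovery of (1) at small step sizes, can be verified without a computer. The simpler arguments also show that (2) fails for Kaczmarz projections and that (3) fails with five factors. They do not decide whether (3) holds with four.

## A Further Results

### A.1 Violating the Second Inequality with Eight Matrices

De Sa's counterexample to (2) consists of the square roots $R_i=A_i^{1/2}$ of the matrices in Section 2.1, with $n=10$. By tracking two numbers, we can check by hand that $n=8$ already works. The $R_i^2$ have mean $I$, so averaging from the inside out shows that the right side of (2) is $1$.

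In the basis $u,y_i$ of the plane they span, $R_i$ is $\frac1{\sqrt2}\left[\begin{smallmatrix}1&1\\1&1\end{smallmatrix}\right]$. On the orthogonal complement it is the identity. Thus, if $s=u^Tx$, $t=y_i^Tx$ and $s'=(s+t)/\sqrt2$, then

$$R_ix=x+(s'-s)u+(s'-t)y_i,\qquad\|R_ix\|^2=\|x\|^2+2st.$$

Apply the $R_i$ to $u$ in any order. By induction, after $k$ steps the vector has inner product $s_k$ with $u$ and the same inner product $t_k$ with every unused $y_j$, where

$$(s_0,t_0)=(1,0),\qquad s_{k+1}=\frac{s_k+t_k}{\sqrt2},\qquad t_{k+1}=\frac{8t_k-s_{k+1}}7.$$

Rounding to four decimals at each step gives the following values.

| $k$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|---|
| $s_k$ | .7071 | .4286 | .1781 | −.0349 | −.2049 | −.3301 | −.4118 |
| $t_k$ | −.1010 | −.1767 | −.2274 | −.2549 | −.2620 | −.2523 | −.2295 |

The larger error $\eta_k$ in column $k$ satisfies $\eta_0=0$ and $\eta_{k+1}\le1.5\,\eta_k+6\cdot10^{-5}$, so every entry is accurate to $0.002$. The absolute values in each column sum to less than $0.81$, so every product $s_kt_k$ is also accurate to $0.002$. The tabulated products sum to more than $0.052$. Hence, for every $\sigma$,

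$$\|R_\sigma u\|^2=1+2\sum_{k=1}^7s_kt_k>1+2(0.052-0.014)>1,$$

and (2) fails.

Appending identity matrices changes neither the permutation products nor the mean of the squares. So (2) fails for every $n\ge8$, including $n=10$. The same padding extends Statement 1 to every $n\ge5$.

### A.2 The Full Reshuffled Product

For general $n\ge 2$ and $k\le n$, the proof of Statement 1 gives

$$\lambda:=u^T\mathsf{rr}_k\,u=\sum_j\binom k{2j}\Big(\frac{-1}{n-1}\Big)^j=\operatorname{Re}\Big(1+\frac{\mathrm i}{\sqrt{n-1}}\Big)^k.$$

Permuting coordinates permutes the $A_i$, so $\mathsf{rr}_k=\lambda uu^T+\lambda'(I-uu^T)$ for some $\lambda'$.

To find $\lambda'$, let $W$ be a nonempty product of distinct $X_i$. Substitute $X_i=uu^TX_i+X_iuu^T$ in its first factor and use cyclicity of the trace. Since $u^TWu$ does not depend on the order of the factors, this gives $\operatorname{tr}W=2u^TWu$. Therefore $\operatorname{tr}\mathsf{rr}_k=n+2(\lambda-1)$ and

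$$\lambda'=1+\frac{\lambda-1}{n-1},$$

which recovers the formula in Statement 1 of [2].
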